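\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{\mathbf{dom}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\D}{\mathbf D}
\newcommand{\DX}{\mathbf D_{\mathcal X}}
\newcommand{\DY}{\mathbf D_{\mathcal Y}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

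\begin{document}

\title{Optimal Rates for Simultaneous Learning and Optimization\\ in Misspecified Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex--concave saddle point (SP) problems that contain a parameter defined by a second, learning problem. Ahmadi and Yazdandoost Hamedani \cite{AH} solve the two problems simultaneously, at the rate $\cO(\log K/K)$ when the learning solution is unique and $\cO(1/\sqrt K)$ when it is not. We improve both rates to $\cO(1/K)$, for the same gap functions and under weaker assumptions, and show that no deterministic first-order method reduces these gaps faster. For a unique solution we use an anchored primal-dual method, which allows unbounded domains and non-summable learning errors. For multiple solutions we use a cutting-plane method whose proximal weight grows with the movement of the iterates. Together with its $\cO(1/K)$ gap, this method has learning error $\cO(\log K/K^2)$ for a smooth learning objective. It also handles learning problems that are themselves SP problems with multiple solutions, a case excluded in \cite{AH}, with learning error $\cO(\sqrt{\log K}/K)$. Both methods are single-loop and use backtracking. A variant based on bisection matches the lower bounds on the learning error up to $\log\log K$ factors.
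\end{abstract}

\section{Introduction}\label{sec:intro}

Many constrained and robust decision problems can be written as saddle point (SP) problems. Their data, such as a covariance matrix or a demand model, are often the output of an estimation procedure that is as expensive as the decision problem itself. It is then natural to run the two computations together and let the decision algorithm use the latest estimate. Following \cite{AH}, we study the misspecified SP problem
\begin{equation}\label{eq:prob}
\begin{aligned}
&(Optimization):&&\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \cL(x,y;\theta^*)\triangleq f(x)+\Phi(x,y;\theta^*)-h(y),\\
&(Learning):&&\theta^*\in\argmin_{\theta\in\Theta}\max_{w\in\mathcal W}\ f_L(\theta)+\ell(\theta,w)-h_L(w).
\end{aligned}
\end{equation}
The four spaces are finite-dimensional and normed, and $f,h,f_L,h_L$ are proper, closed and convex. The function $\Phi(\cdot,\cdot;\theta)$ is smooth and convex--concave, while $\ell$ is smooth, convex in $\theta$ and affine in $w$.

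If $\theta^*$ is given, the optimal rate of first-order methods for the \textit{(Optimization)} problem is $\cO(1/K)$ \cite{Nem04,OX}. The known rates of simultaneous methods for \eqref{eq:prob} are slower. We show that this loss can be avoided, whether or not the \textit{(Learning)} problem has a unique solution.

\subsection{Literature Review}

\paragraph{Misspecified Problems with a Unique Learning Solution.}
Simultaneous schemes have been developed for convex programs and variational inequalities (VIs) \cite{AS,JS}, for conic programs \cite{AAS}, and through weighted regret bounds \cite{HK}. The work closest to ours is \cite{AH}, which builds on the accelerated primal-dual (APD) method of \cite{HA}. Its main result \cite[Theorem~3.6, Corollary~3.7]{AH} is an $\cO(\log K/K)$ gap for a Learning-aware APD method with backtracking. The logarithm is the sum of the learning errors $\|\theta_k-\theta^*\|=\cO(1/k)$. Dey et al.\ \cite{Dey} later obtained $\cO(1/K)$ for VIs with misspecified constraints on compact sets. They need summable learning errors, which they get from a strongly monotone learning problem. Summability is also the usual condition for an $\cO(1/K)$ rate in inexact primal-dual methods \cite{RC}. It is not guaranteed for \eqref{eq:prob}.

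\paragraph{Multiple Learning Solutions.}
When $\theta^*$ is not unique, one can optimize against the worst learning solution. Yang, Li and Lan \cite{YLL} obtain $\cO(1/\sqrt K)$ for a stochastic, nonsmooth model of this kind. In the smooth case, \cite[Corollary~4.3]{AH} states the rate $\cO(1/\sqrt K)$ for both the gap and the learning error. That result requires a separable coupling $\Phi=g_1(x,\theta)+g_2(x,y)$ and a learning problem that is a smooth minimization. The obstacles to treating an SP learning problem are described in \cite[Remark~4.1]{AH}.

\paragraph{Simple Bilevel Optimization and Hierarchical VIs.}
For minimizing a convex function over the minimizers of another, Jiang et al.\ \cite{JAMY} replace the lower-level solution set by a cutting plane. Cao et al.\ \cite{Cao} accelerate this approach and need $\cO(\max\{\epsilon_f^{-1/2},\epsilon_g^{-1}\})$ iterations for upper- and lower-level accuracies $\epsilon_f,\epsilon_g$. Zhang et al.\ \cite{Zhang} reach $\cO(\log^2K/K^2)$ at both levels by bisecting on the upper-level value. Fast schemes for minimization over a monotone inclusion appear in \cite{BCH}. In all of these works the upper level is a minimization. Methods for hierarchical monotone VIs \cite{SY,DMSS,CMS} do allow an SP upper level, and a more general lower level than ours. Under mere monotonicity they trade an upper-level rate $K^{b-1}$ against a lower-level rate $K^{-b}$, $b\in(0,1)$, so the best common rate is again $K^{-1/2}$. Table~\ref{tab} summarizes the comparison.

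\begin{table}[t]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\caption{Orders of convergence after $\cO(K)$ iterations. U and M indicate a unique solution or multiple solutions of the learning problem. Each result is listed in its own accuracy measure.}\label{tab}
\begin{tabular}{@{}lllcll@{}}
\toprule
Ref.\ / Result & Primary problem & Learning problem & Sol. & Gap & Learning error\\
\midrule
\cite{Dey} & monotone VI & strongly monotone VI & U & $1/K$ & \\
\cite[Cor.~3.7]{AH} & SP & strongly convex SP & U & $\log K/K$ & \\
Cor.~\ref{cor:unique} & SP & strongly convex SP & U & $1/K$ & \\
\midrule
\cite{Zhang} & minimization & minimization & M & $\log^2K/K^2$ & $\log^2K/K^2$\\
\cite{SY,DMSS} & monotone VI & monotone VI & M & $K^{b-1}$ & $K^{-b}$\\
\cite[Cor.~4.3]{AH} & separable SP & minimization & M & $1/\sqrt K$ & $1/\sqrt K$\\
Cor.~\ref{cor:multi} & SP & minimization & M & $1/K$ & $\log K/K^2$\\
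Cor.~\ref{cor:multi} & SP & SP & M & $1/K$ & $\sqrt{\log K}/K$\\
Thm.~\ref{thm:loglog} & SP & minimization & M & $1/K$ & $(\log\log K/K)^2$\\
Thm.~\ref{thm:loglog} & SP & SP & M & $1/K$ & $\log\log K/K$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item For a unique learning solution, we give an anchored APD method with backtracking whose gap is $\cO(1/K)$ at every iteration $K$ (Theorem~\ref{thm:unique}, Corollary~\ref{cor:unique}). It takes one learning step per iteration and needs no compactness. Of the two Lipschitz conditions in $\theta$ imposed in \cite{AH}, either one suffices. We also show that the logarithm in \cite{AH} cannot be removed by a better analysis from the same learning guarantee (Proposition~\ref{prop:log}).
\item For multiple learning solutions, we improve both bounds of \cite[Corollary~4.3]{AH} from $\cO(1/\sqrt K)$ to $\cO(1/K)$, with joint concavity in place of separability. Our method can also run without relaxing the learning solution set, and with an SP learning problem (Theorem~\ref{thm:multi}, Corollary~\ref{cor:multi}). The analysis uses no bound on a Lagrange multiplier.
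\item We prove matching lower bounds for the gap in both settings (Theorem~\ref{thm:lower}). For a unique solution they also match the dependence on the problem constants. For multiple solutions, Theorem~\ref{thm:loglog} attains the optimal gap and, up to $\log\log K$ factors, the optimal learning error at the same time.
\end{itemize}

\subsection{Motivating Examples}

\paragraph{Learned constraint data.}
The Lagrangian of $\min_x\{f(x):Ax\le\theta^*\}$ has coupling $\Phi=\ip{y}{Ax-\theta}$ with $y\ge0$. The dual domain is unbounded and $\Phi$ is not Lipschitz in $\theta$ uniformly in $y$, so neither $\cO(\log K/K)$ result of \cite{AH} applies. The gradient of $\Phi$ is Lipschitz in $\theta$, which is enough for Corollary~\ref{cor:unique}. The portfolio model of \cite{AAS,AH}, with a learned covariance matrix, is covered as well.

\paragraph{Underdetermined regression.}
Suppose a cost vector $\theta$ is fitted to fewer observations than it has entries. A cautious decision minimizes the worst cost $\ip{\theta}{x}$ over all best fits in a compact set. Least squares gives a smooth learning problem with many solutions. Least absolute deviations, $\|A\theta-b\|_1=\max_{\|w\|_\infty\le1}\ip{w}{A\theta-b}$, gives an SP learning problem with many solutions. Section~\ref{sec:multi} covers both.

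\section{Preliminaries}\label{sec:pre}

\subsection{Assumptions and Definitions}

We write $\|\cdot\|$ for the norm of each space and $\|\cdot\|_*$ for its dual. Until Section~\ref{sec:multi}, $z=(x,y)$ and $Z\triangleq\dom f\times\dom h$.

\begin{definition}\label{def:breg}
Let $\varphi_{\mathcal X}$ be closed, $1$-strongly convex, and differentiable on an open set containing $\dom f$. Its Bregman distance is $\DX(x,x')\triangleq\varphi_{\mathcal X}(x)-\varphi_{\mathcal X}(x')-\ip{\nabla\varphi_{\mathcal X}(x')}{x-x'}$. We define $\DY$, $\D_\Theta$ and $\D_{\mathcal W}$ in the same way. On a product space, $\|\cdot\|^2$ and $\D$ are the sums over the blocks, so that $\D(z,z')\ge\frac12\|z-z'\|^2$.
\end{definition}

\begin{definition}\label{def:gap}
For a bounded set $\bar Z\subseteq Z$ containing a saddle point of $\cL(\cdot,\cdot;\theta^*)$, the gap of $\bar z=(\bar x,\bar y)$ is
\[
\cG_{\bar Z}(\bar z)\triangleq\sup_{z\in\bar Z}\{\cL(\bar x,y;\theta^*)-\cL(x,\bar y;\theta^*)\}.
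\]
\end{definition}

\begin{assumption}\label{as:smooth}
For every $\theta$, the function $\Phi(\cdot,\cdot;\theta)$ is continuously differentiable and convex--concave on $Z$. There is $L>0$ such that, for all $z,z'\in Z$ and all $\theta$,
\begin{align*}
\|\nabla_x\Phi(x,y;\theta)-\nabla_x\Phi(x',y;\theta)\|_*&\le L\|x-x'\|,\\
\|\nabla_y\Phi(x,y;\theta)-\nabla_y\Phi(x',y';\theta)\|_*&\le L(\|x-x'\|+\|y-y'\|).
\end{align*}
\end{assumption}

\begin{assumption}\label{as:theta}
At least one of the following holds:
\begin{enumerate}[(i)]
\item $\|\nabla_z\Phi(z;\theta)-\nabla_z\Phi(z;\theta^*)\|_*\le M\|\theta-\theta^*\|$ for all $z\in Z$ and all $\theta$;
\item $|\Phi(z;\theta)-\Phi(z;\theta^*)|\le L_\theta\|\theta-\theta^*\|$ for all $z\in Z$ and all $\theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:learn}
The $k$-th step of the learning algorithm returns $\theta_k$ with $e_k\triangleq\|\theta_k-\theta^*\|\le C_\theta/k$.
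\end{assumption}

The $\cO(\log K/K)$ rate of \cite[Corollary~3.7]{AH} rests on Assumption~\ref{as:smooth}, both parts of Assumption~\ref{as:theta}, and Assumption~\ref{as:learn}. The last of these is supplied by \cite{HA}: if the learning problem has a saddle point and Lipschitz gradients, is strongly convex in $\theta$ for a Euclidean norm, and is affine in $w$, then accelerated APD gives $\|\theta_k-\theta^*\|^2=\cO(1/k^2)$.

\section{Proposed Method}\label{sec:unique}

We first explain why the algorithm of \cite{AH} has to be changed, and then present and analyze the new method.

\subsection{Baseline: The Learning-aware Method}

In the Euclidean case with $f=h=0$ and constant step-sizes $\tau,\sigma$, the Learning-aware method outputs the uniform average $\bar z_K$ of the iterates
\begin{equation}\label{eq:LA}
\begin{aligned}
y_{k+1}&=y_k+\sigma\big(2\nabla_y\Phi(z_k;\theta_k)-\nabla_y\Phi(z_{k-1};\theta_{k-1})\big),\\
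x_{k+1}&=x_k-\tau\nabla_x\Phi(x_k,y_{k+1};\theta_{k+1}).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:log}
Let $\Phi(x,y;\theta)=y(x-\theta)$ with scalar variables, $\theta^*=0$, $\theta_k=1/(k+1)$ and $\bar Z=[-1,1]^2$. For any starting point and any $\tau,\sigma>0$ with $\tau\sigma\le1$, the method \eqref{eq:LA} has $\cG_{\bar Z}(\bar z_K)\ge(\ln K-\cO(1))/K$.
\end{proposition}

\begin{proof}
Put $s=\tau\sigma$ and $u_k=x_k-\theta_k$. Eliminating $y_k$ from \eqref{eq:LA} gives, for $k\ge1$,
\[
u_{k+1}-2(1-s)u_k+(1-s)u_{k-1}=-(\theta_{k+1}-2\theta_k+\theta_{k-1}).
\]
Both characteristic roots have modulus $\sqrt{1-s}<1$, and the right-hand side is absolutely summable. Hence $\sum_k|u_k|<\infty$ and $K\bar x_K=\ln K+\cO(1)$. Finally, $\cG_{\bar Z}(\bar z_K)=|\bar x_K|+|\bar y_K|$.
\end{proof}

These iterates are bounded. Adding interval constraints that never become active therefore gives an example that satisfies both parts of Assumption~\ref{as:theta}.

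\subsection{Anchored Accelerated Primal-dual Method}

Algorithm~\ref{alg:anchor} changes the Learning-aware method in three ways.

First, iteration $k$ has weight $t_k=k\tau_k$, so the weighted errors $t_ke_k$ are bounded and the total weight is of order $K^2$. Nonuniform averaging was used for misspecified problems in \cite{JS,HK}.

Second, each proximal step includes the distance to $z_0$. This term makes the distances telescope despite the growing weights. It also leaves a negative term $-\D(z_k,z_0)$, which absorbs the learning error on unbounded domains. The device is related to Halpern's iteration \cite{Hal} and to the stabilization of mirror descent in \cite{FHPF}.

Third, the two gradients in the momentum $q_k$ are evaluated at the same parameter, and $q_k$ is reused unchanged in the next iteration. As a result, no term $\|\theta_k-\theta_{k-1}\|$ appears.

\begin{definition}\label{def:test}
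For a trial step-size $\tau_k$ and the resulting point $z_k$, let
\begin{align*}
q_k&\triangleq\nabla_y\Phi(z_k;\theta_k)-\nabla_y\Phi(z_{k-1};\theta_k),\\
\Lambda_k&\triangleq\Phi(x_k,y_k;\theta_k)-\Phi(x_{k-1},y_k;\theta_k)-\ip{\nabla_x\Phi(x_{k-1},y_k;\theta_k)}{x_k-x_{k-1}},\\
E_k&\triangleq\tau_k\Lambda_k+\tau_k^2\|q_k\|_*^2-\DX(x_k,x_{k-1})-\tfrac12\DY(y_k,y_{k-1}).
\end{align*}
\end{definition}

\begin{algorithm}[ht]
\caption{Anchored APD with backtracking}\label{alg:anchor}
\begin{algorithmic}[1]
\Require $z_0\in Z$, $\bar\tau>0$, $\rho\in(0,1)$
\State Initialize: $\tau_0\gets\bar\tau$, $t_0\gets0$, $q_0\gets0$
\For{$k\ge1$}
\State Obtain $\theta_k$ from one learning step, and set $\tau_k\gets\tau_{k-1}$
\State $t_k\gets k\tau_k$,\quad $s_k\gets t_k\nabla_y\Phi(z_{k-1};\theta_k)+t_{k-1}q_{k-1}$\label{line:a}
\State $y_k\gets\argmin_y\ t_kh(y)-\ip{s_k}{y}+k\DY(y,y_{k-1})+\DY(y,y_0)$
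\State $x_k\gets\argmin_x\ t_kf(x)+t_k\ip{\nabla_x\Phi(x_{k-1},y_k;\theta_k)}{x}+k\DX(x,x_{k-1})+\DX(x,x_0)$
\State \textbf{if} $E_k>0$ \textbf{then} set $\tau_k\gets\rho\tau_k$ and go to line~\ref{line:a}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:smooth}, every trial step-size $\tau_k\le1/(3L)$ is accepted. Hence the accepted step-sizes are nonincreasing and at least $\tau_{\min}\triangleq\min\{\bar\tau,\rho/(3L)\}$, and the whole run has at most $\log_{1/\rho}(\bar\tau/\tau_{\min})$ rejections.
\end{lemma}

\begin{proof}
Assumption~\ref{as:smooth} gives $\Lambda_k\le L\DX(x_k,x_{k-1})$ and $\|q_k\|_*^2\le4L^2\D(z_k,z_{k-1})$. Thus
\[
E_k\le(\tau_kL+4\tau_k^2L^2-1)\DX(x_k,x_{k-1})+(4\tau_k^2L^2-\tfrac12)\DY(y_k,y_{k-1}),
\]
and both coefficients are negative when $\tau_kL\le1/3$.
\end{proof}

The next theorem holds for an arbitrary sequence of estimates $\theta_k$.

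\begin{theorem}\label{thm:unique}
Suppose Assumption~\ref{as:smooth} holds, and let $\{z_k\}$ be generated by Algorithm~\ref{alg:anchor}. For $K\ge1$ put $T_K=\sum_{k=1}^Kt_k$ and $\bar z_K=T_K^{-1}\sum_{k=1}^Kt_kz_k$, and let $R=\sup_{z\in\bar Z}\D(z,z_0)$. Under Assumption~\ref{as:theta}(i),
\begin{equation}\label{eq:main1}
\cG_{\bar Z}(\bar z_K)\le\frac1{T_K}\Big((K+1)R+M\sqrt{2R}\sum_{k=1}^Kt_ke_k+\frac{M^2}2\sum_{k=1}^Kt_k^2e_k^2\Big).
\end{equation}
Under Assumption~\ref{as:theta}(ii),
\begin{equation}\label{eq:main2}
\cG_{\bar Z}(\bar z_K)\le\frac1{T_K}\Big((K+1)R+2L_\theta\sum_{k=1}^Kt_ke_k\Big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $z\in\bar Z$ and write $Q_k(\theta)=\cL(x_k,y;\theta)-\cL(x,y_k;\theta)$. We first bound $Q_k(\theta_k)$. Convexity in $x$ and concavity in $y$ give
\begin{align*}
\Phi(x_k,y_k;\theta_k)-\Phi(x,y_k;\theta_k)&\le\ip{\nabla_x\Phi(x_{k-1},y_k;\theta_k)}{x_k-x}+\Lambda_k,\\
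\Phi(x_k,y;\theta_k)-\Phi(x_k,y_k;\theta_k)&\le\ip{\nabla_y\Phi(z_{k-1};\theta_k)+q_k}{y-y_k}.
\end{align*}
Applying Lemma~\ref{lem:prox} to the two subproblems and adding the results, we get
\begin{align*}
&t_k\big[f(x_k)-f(x)+h(y_k)-h(y)+\ip{\nabla_x\Phi(x_{k-1},y_k;\theta_k)}{x_k-x}\big]+\ip{s_k}{y-y_k}\\
&\qquad\le B_k\triangleq k\D(z,z_{k-1})-(k+1)\D(z,z_k)-k\D(z_k,z_{k-1})+\D(z,z_0)-\D(z_k,z_0).
\end{align*}
By the definition of $s_k$, these three inequalities imply
\begin{equation}\label{eq:one}
t_kQ_k(\theta_k)\le B_k+t_k\Lambda_k+t_k\ip{q_k}{y-y_k}-t_{k-1}\ip{q_{k-1}}{y-y_{k-1}}+t_{k-1}\ip{q_{k-1}}{y_k-y_{k-1}}.
\end{equation}
By Young's inequality, the last term is at most
\[
\frac{t_{k-1}^2}{k}\|q_{k-1}\|_*^2+\frac k4\|y_k-y_{k-1}\|^2\le(k-1)\tau_{k-1}^2\|q_{k-1}\|_*^2+\frac k2\DY(y_k,y_{k-1}).
\]
Define
\[
\Gamma_k\triangleq(k+1)\D(z,z_k)-t_k\ip{q_k}{y-y_k}+k\tau_k^2\|q_k\|_*^2.
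\]
Then $\Gamma_0=\D(z,z_0)$, and Young's inequality gives $\Gamma_k\ge(k+1)\D(z,z_k)-\frac k4\|y-y_k\|^2\ge0$. Inequality \eqref{eq:one} now yields
\[
t_kQ_k(\theta_k)\le\Gamma_{k-1}-\Gamma_k+\D(z,z_0)-\D(z_k,z_0)+kE_k.
\]
Accepted steps have $E_k\le0$, so summing over $k$ gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^K\big(t_kQ_k(\theta_k)+\D(z_k,z_0)\big)\le(K+1)R.
\end{equation}

It remains to replace $\theta_k$ by $\theta^*$. With $g_k=\Phi(\cdot,\cdot;\theta^*)-\Phi(\cdot,\cdot;\theta_k)$ we have
\[
Q_k(\theta^*)-Q_k(\theta_k)=g_k(x_k,y)-g_k(x,y_k).
\]
Under Assumption~\ref{as:theta}(ii) this is at most $2L_\theta e_k$. Under Assumption~\ref{as:theta}(i), $g_k$ is $Me_k$-Lipschitz on the convex set $Z$. Since $\|(x_k,y)-(x,y_k)\|=\|z_k-z\|$, we obtain
\begin{align*}
t_k\big(Q_k(\theta^*)-Q_k(\theta_k)\big)&\le Mt_ke_k\big(\|z-z_0\|+\|z_k-z_0\|\big)\\
&\le M\sqrt{2R}\,t_ke_k+\tfrac12M^2t_k^2e_k^2+\D(z_k,z_0).
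\end{align*}
The last term is the one available on the left of \eqref{eq:sum}. In both cases, combine the estimate with \eqref{eq:sum} and with Jensen's inequality
\[
T_K\big(\cL(\bar x_K,y;\theta^*)-\cL(x,\bar y_K;\theta^*)\big)\le\sum_{k=1}^Kt_kQ_k(\theta^*).
\]
Taking the supremum over $z\in\bar Z$ proves \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\begin{corollary}\label{cor:unique}
Suppose in addition that Assumption~\ref{as:learn} holds. For every $K\ge1$, parts (i) and (ii) of Assumption~\ref{as:theta} give, respectively,
\[
\cG_{\bar Z}(\bar z_K)\le\frac{(\sqrt{2R}+\bar\tau MC_\theta)^2}{\tau_{\min}K}
\qquad\text{and}\qquad
\cG_{\bar Z}(\bar z_K)\le\frac{2R+4\bar\tau L_\theta C_\theta}{\tau_{\min}K}.
\]
In case (i), the choice $\bar\tau=\min\{1/(3L),\sqrt{2R}/(MC_\theta)\}$ gives
\begin{equation}\label{eq:tuned}
\cG_{\bar Z}(\bar z_K)\le\frac{\max\{24LR,\ 4MC_\theta\sqrt{2R}\}}{K}.
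\end{equation}
\end{corollary}

\begin{proof}
Insert $t_ke_k\le\bar\tau C_\theta$ and $T_K\ge\tau_KK(K+1)/2$ into \eqref{eq:main1} and \eqref{eq:main2}. This proves the first two bounds with $\tau_K\ge\tau_{\min}$ in the denominator. For the stated $\bar\tau$ no step is rejected, so $\tau_K=\bar\tau$ and the first bound is at most $8R/(\bar\tau K)$.
\end{proof}

\begin{remark}
Under Assumption~\ref{as:theta}(ii) and for a known horizon, the order $1/K$ is also reached by the sequential scheme that learns for $K$ steps and then freezes the estimate. Restarting that scheme on doubling horizons removes the need to know $K$. Corollary~\ref{cor:unique} shows that a simultaneous method reaches this order without a horizon, restarts or known constants. Theorem~\ref{thm:lower} shows that no schedule of learning and optimization steps does better.
\end{remark}

\section{Multiple Learning Solutions}\label{sec:multi}

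We now drop uniqueness. Let $\Xi\subseteq\Theta$ be a compact convex set on which $f_L$ is finite, and write the learning problem as
\[
P^*\triangleq\min_{\theta\in\Xi}P(\theta),\qquad P\triangleq f_L+\psi,
\]
where $\psi$ is specified in Assumption~\ref{as:lower} below. For $\epsilon\ge0$ let $\Xi_\epsilon\triangleq\{\theta\in\Xi:P(\theta)\le P^*+\epsilon\}$. The pessimistic problem is
\begin{equation}\label{eq:pess}
\min_x\ J_\epsilon(x)\triangleq\sup\{\cL(x,y;\theta):y\in\dom h,\ \theta\in\Xi_\epsilon\}.
\end{equation}
The case $\epsilon=0$ is the problem posed in \cite[Section~4]{AH}, and $\epsilon>0$ is the relaxation solved there. In this section $z=(x,y,\theta)$, $Z=\dom f\times\dom h\times\Xi$ and $r(z)=f(x)+h(y)$. The following assumptions replace those of Section~\ref{sec:pre}.

\begin{assumption}\label{as:upper}
The function $\Phi$ is convex in $x$ and jointly concave in $(y,\theta)$. The operator $F\triangleq(\nabla_x\Phi,-\nabla_y\Phi,-\nabla_\theta\Phi)$ is $L_F$-Lipschitz on $Z$, with $L_F>0$. A number $R>0$ with $\D(z,z')\le R$ for all $z,z'\in Z$ is known.
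\end{assumption}

Finite Bregman diameters are also required in \cite[Corollary~4.3]{AH}. Since $F$ is bounded on $Z$, the function $\Phi$ is Lipschitz in $\theta$ there, with a constant that we call $L_\theta$.

\begin{assumption}\label{as:lower}
One of the following holds on $\Xi$.
\begin{itemize}
\item[\textup{(M)}] $\psi$ is convex and has an $L_\ell$-Lipschitz gradient.
\item[\textup{(S)}] $\psi(\theta)=\max_w\{\ell(\theta,w)-h_L(w)\}$, with $\ell$ affine in $w$. For each $w\in\dom h_L$, the function $\ell(\cdot,w)$ is convex with an $L_\ell$-Lipschitz gradient. The map $\theta\mapsto\nabla_w\ell(\theta)$ is $L_w$-Lipschitz, and $R_w\triangleq\sup_{w\in\dom h_L}\D_{\mathcal W}(w,w_0)<\infty$ for a given $w_0\in\dom h_L$.
\end{itemize}
\end{assumption}

The setting of \cite{AH} is case (M) with $f_L=0$ and a separable $\Phi$.

\begin{definition}\label{def:gap2}
For $z,z'\in Z$ let $Q(z,z')\triangleq\cL(x,y';\theta')-\cL(x',y;\theta)$. The gap and the infeasibility of $z$ are
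\[
\cG_\epsilon(z)\triangleq\sup\{Q(z,z'):z'\in Z,\ \theta'\in\Xi_\epsilon\},\qquad
\xi_\epsilon(z)\triangleq\max\{P(\theta)-P^*-\epsilon,0\}.
\]
For a multiplier $\lambda\ge0$, we also set $\cG_\epsilon(z,\lambda)\triangleq\sup_{z'\in Z}\{Q(z,z')-\lambda(P(\theta')-P^*-\epsilon)\}$.
\end{definition}

All these functions are convex in $z$. The gap in \cite[Definition~4.2]{AH} is that of the Lagrangian $\cL(x,y;\theta)-\lambda(P(\theta)-P^*-\epsilon)$, with comparison multipliers in an interval $[0,B]$, $B=\cO(1/\epsilon)$. Taking the supremum over that interval shows that it equals
\begin{equation}\label{eq:AHgap}
\cG_\epsilon(z,\lambda)+B\,\xi_\epsilon(z).
\end{equation}

To relate the gap to \eqref{eq:pess}, note that $\cG_\epsilon(z)=J_\epsilon(x)-\inf_{x'}\cL(x',y;\theta)$, while $\inf J_\epsilon\ge\inf_{x'}\cL(x',y;\theta')$ for every $\theta'\in\Xi_\epsilon$. Choosing $\theta'$ nearest to $\theta$ gives
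\begin{equation}\label{eq:true}
0\le J_\epsilon(x)-\inf J_\epsilon\le\cG_\epsilon(z)+L_\theta\dist(\theta,\Xi_\epsilon).
\end{equation}
The gap can be negative when $\theta\notin\Xi_\epsilon$. Bounding $\cG_0$ and $\xi_0$ from above is the SP analogue of weak optimality in simple bilevel optimization, where two-sided guarantees are in general out of reach \cite[Theorem~4.1]{Zhang}.

\paragraph{Models of the learning problem.}
The algorithm uses functions $\psi_k$, nondecreasing constants $L_k$, and numbers $\delta_k\ge0$ and $U_k\ge P^*$ such that, for $\theta,\zeta\in\Xi$,
\begin{gather}
0\le\psi_k(\theta)-\psi_k(\zeta)-\ip{\nabla\psi_k(\zeta)}{\theta-\zeta}\le\tfrac{L_k}2\|\theta-\zeta\|^2,\label{eq:model1}\\
\psi_k\le\psi\le\psi_{k+1}+\delta_{k+1}\le\psi_k+\delta_k.\label{eq:model2}
\end{gather}
We write $\Delta_k\triangleq\delta_k+U_k-P^*$. As in \cite{AH,Cao}, $U_k$ comes from an auxiliary learning sequence $\tilde\theta_k$ that advances by one step per iteration.

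In case (M), take $\psi_k=\psi$, $L_k=L_\ell$, $\delta_k=0$ and $U_k=P(\tilde\theta_k)$. The accelerated proximal gradient method \cite{Tseng} gives $P(\tilde\theta_k)-P^*=\cO(1/k^2)$, so $\Delta_k=\cO(1/k^2)$.

In case (S), we use Nesterov's smoothing \cite{Nes05} with a nonincreasing parameter $\mu_k>0$, as in \cite{TD}:
\begin{equation}\label{eq:smoothing}
\psi_k(\theta)=\max_w\{\ell(\theta,w)-h_L(w)-\mu_k\D_{\mathcal W}(w,w_0)\},\qquad L_k=L_\ell+\frac{L_w^2}{\mu_k},\qquad\delta_k=\mu_kR_w.
\end{equation}
Because $\ell$ is affine in $w$, this maximization is a single proximal step. Lemma~\ref{lem:smoothing} verifies \eqref{eq:model1} and \eqref{eq:model2}. Let $(\tilde\theta_k,\tilde w_k)$ be the ergodic APD iterates for the learning objective $l=f_L+\ell-h_L$ on $\Xi$. By \cite{HA}, there is a constant $C$ with
\[
l(\tilde\theta_k,w)-l(\theta,\tilde w_k)\le\frac Ck\big(\D_\Theta(\theta,\theta_0)+\D_{\mathcal W}(w,w_0)\big)\qquad\text{for all }\theta\in\Xi,\ w\in\dom h_L.
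\]
Hence $P(\tilde\theta_k)-P^*=\cO(1/k)$. We set $U_k=f_L(\tilde\theta_k)+\psi_k(\tilde\theta_k)+\delta_k$, which gives $\Delta_k=\cO(1/k+\mu_k)$.

\paragraph{The algorithm.}
Algorithm~\ref{alg:cut} takes mirror-prox steps \cite{Nem04} over the accelerated cutting planes of \cite{Cao}. With these cuts, the learning error is controlled by the squared movement of the iterates, which need not be small. We therefore increase the proximal weight $\beta_k$ in proportion to that movement. A larger weight would normally worsen the gap, but here the movement contributes a negative term that more than pays for the increase. In fact, a large $\beta_k$ forces the gap to be negative. Since the gap is bounded below, $\beta_k$ grows only polynomially, and so the total squared movement is logarithmic. Movement-based weights were introduced in \cite{BL,ENV} for a different purpose, adaptation to unknown smoothness, and our multiplicative update is modeled on \cite{ENV}.

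\begin{algorithm}[ht]
\caption{Cutting-plane primal-dual method with backtracking for multiple learning solutions}\label{alg:cut}
\begin{algorithmic}[1]
\Require $z_0\in Z$, $\epsilon\ge0$, $\bar\tau>0$, $\rho\in(0,1)$, $R$
\State Initialize: $\tau_0\gets\bar\tau$, $T_0\gets0$, $\bar z_0\gets z_0$, $\beta_1\gets1$
\For{$k\ge1$}
\State Obtain $U_k$ from one auxiliary learning step, and set $\tau_k\gets\tau_{k-1}$
\State $t_k\gets k^2\tau_k$,\quad $T_k\gets T_{k-1}+t_k$,\quad $\zeta_k\gets(T_{k-1}\bar\theta_{k-1}+t_k\theta_{k-1})/T_k$\label{line:b}
\State $c_k(\theta)\triangleq f_L(\theta)+\psi_k(\zeta_k)+\ip{\nabla\psi_k(\zeta_k)}{\theta-\zeta_k}-U_k-\epsilon$,\quad $Z_k\gets\{z\in Z:c_k(\theta)\le0\}$
\State $\hat z_k\gets\argmin_{z\in Z_k}t_k\big(r(z)+\ip{F(z_{k-1})}{z}\big)+\beta_k\D(z,z_{k-1})$,\quad $d_k\gets\D(\hat z_k,z_{k-1})$
\State \textbf{if} $\tau_k^2\|F(\hat z_k)-F(z_{k-1})\|_*^2>d_k$ \textbf{then} set $\tau_k\gets\rho\tau_k$ and go to line~\ref{line:b}
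\State $z_k\gets\argmin_{z\in Z_k}t_k\big(r(z)+\ip{F(\hat z_k)}{z}\big)+\beta_k\D(z,z_{k-1})$\label{line:second}
\State $\bar z_k\gets(T_{k-1}\bar z_{k-1}+t_k\hat z_k)/T_k$
\State $\beta_{k+1}\gets\beta_k\big(1+d_k/(4R)\big)+2k+1$\label{line:beta}
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:model1}, \eqref{eq:model2} and $U_k\ge P^*$,
\begin{equation}\label{eq:valid}
c_k(\theta)\le P(\theta)-P^*-\epsilon\qquad\text{for all }\theta\in\Xi.
\end{equation}
Thus $Z_k$ contains every $z\in Z$ with $\theta\in\Xi_\epsilon$, and the subproblems are feasible. If $\epsilon>0$, they satisfy Slater's condition. In that case let $\lambda_k\ge0$ be a Lagrange multiplier of the constraint $c_k\le0$ in line~\ref{line:second}, and put $\bar\lambda_K=T_K^{-1}\sum_{k=1}^K\lambda_k$.

\begin{remark}
The subproblems separate by blocks, and the $x$- and $y$-steps are ordinary proximal steps. The $\theta$-step has one more constraint than in \cite{AH}. For $f_L=0$ it is a projection onto the intersection of $\Xi$ with a half-space, as in \cite{Cao}. It requires no further gradient evaluations, and we assume that it is solved exactly.
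\end{remark}

We state the basic estimates for general weights $\beta_k$, since they will be used twice.

\begin{lemma}\label{lem:run}
Suppose Assumptions~\ref{as:upper} and~\ref{as:lower} hold. Run $K$ iterations of Algorithm~\ref{alg:cut} with any nondecreasing weights $\beta_k\ge k^2$. Every trial step-size $\tau_k\le1/(\sqrt2L_F)$ is accepted, so $\tau_k\ge\tau_{\min}\triangleq\min\{\bar\tau,\rho/(\sqrt2L_F)\}$. Moreover,
\begin{align}
T_K\,\cG_\epsilon(\bar z_K)&\le\beta_KR-\frac12\sum_{k=1}^K\beta_kd_k,\label{eq:runG}\\
T_K\,\xi_\epsilon(\bar z_K)&\le\bar\tau\sum_{k=1}^Kk^2\Delta_k+3\bar\tau L_K\sum_{k=1}^Kkd_k.\label{eq:runxi}
\end{align}
If $\epsilon>0$, then \eqref{eq:runG} also holds with $\cG_\epsilon(\bar z_K,\bar\lambda_K)$ in place of $\cG_\epsilon(\bar z_K)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:run}.
\end{proof}

\begin{theorem}\label{thm:multi}
Suppose Assumptions~\ref{as:upper} and~\ref{as:lower} hold, and let $\kappa=\bar\tau/\tau_{\min}$. For every $\epsilon\ge0$ and $K\ge1$, Algorithm~\ref{alg:cut} satisfies
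\begin{align}
\cG_\epsilon(\bar z_K)&\le\frac{4R}{\tau_{\min}K},\label{eq:G}\\
\xi_\epsilon(\bar z_K)&\le\frac{3\kappa}{K^3}\sum_{k=1}^Kk^2\Delta_k+\frac{45\kappa L_KR}{K^2}\Big[2+\ln\Big(8+\frac{\bar\tau L_\theta}{R}K\dist(\bar\theta_K,\Xi_\epsilon)\Big)\Big].\label{eq:xi}
\end{align}
If $\epsilon>0$, then \eqref{eq:G} also holds for $\cG_\epsilon(\bar z_K,\bar\lambda_K)$.
\end{theorem}

\begin{proof}
Summing the update in line~\ref{line:beta} gives
\[
\beta_{K+1}=(K+1)^2+\frac1{4R}\sum_{k=1}^K\beta_kd_k.
\]
In particular $\beta_k\ge k^2$, so Lemma~\ref{lem:run} applies. Substituting this identity and $\beta_K\le\beta_{K+1}$ into \eqref{eq:runG}, we obtain
\begin{equation}\label{eq:key}
T_K\,\cG_\epsilon(\bar z_K)\le R\big(2(K+1)^2-\beta_{K+1}\big)\le R(K+1)^2.
\end{equation}
Since $T_K\ge\tau_{\min}K(K+1)(2K+1)/6\ge\tau_{\min}K(K+1)^2/4$, this proves \eqref{eq:G}. The same argument applies to $\cG_\epsilon(\bar z_K,\bar\lambda_K)$.

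Next, read the first inequality of \eqref{eq:key} as a bound on $\beta_{K+1}$. By \eqref{eq:true} and $T_K\le\bar\tau K^3$,
\begin{equation}\label{eq:beta}
\frac{\beta_{K+1}}{K^2}\le8+\frac{\bar\tau L_\theta}{R}K\dist(\bar\theta_K,\Xi_\epsilon).
\end{equation}
We have $d_k\le R$, and $\ln(1+s)\ge4s/5$ for $s\in[0,1/4]$. Line~\ref{line:beta} therefore gives $d_k\le5R\ln(\beta_{k+1}/\beta_k)$. Summing by parts and using $\beta_k\ge k^2$ and $K!\ge(K/e)^K$, we get
\[
\sum_{k=1}^Kkd_k\le5R\Big(K\ln\beta_{K+1}-\sum_{k=1}^K\ln\beta_k\Big)\le5RK\Big(2+\ln\frac{\beta_{K+1}}{K^2}\Big).
\]
Insert this and \eqref{eq:beta} into \eqref{eq:runxi}, and divide by $T_K\ge\tau_{\min}K^3/3$.
\end{proof}

\begin{corollary}\label{cor:multi}
Under the premises of Theorem~\ref{thm:multi}, $\cG_\epsilon(\bar z_K)\le\cO(1/K)$, and the following hold.
\begin{enumerate}[(a)]
\item In case \textup{(M)} with $\epsilon=1/K$ and $B=\cO(1/\epsilon)$,
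\[
\cG_\epsilon(\bar z_K,\bar\lambda_K)+B\,\xi_\epsilon(\bar z_K)\le\cO(1/K),\qquad P(\bar\theta_K)-P^*=\cO(1/K),
\]
and $J_\epsilon(\bar x_K)-\inf J_\epsilon=\cO(1/K)$.
\item In case \textup{(M)} with $\epsilon=0$, we have $P(\bar\theta_K)-P^*=\cO(\log K/K^2)$. If also $P-P^*\ge\alpha\dist(\cdot,\Xi_0)^2$ on $\Xi$ for some $\alpha>0$, then $P(\bar\theta_K)-P^*=\cO(1/K^2)$ and $J_0(\bar x_K)-\inf J_0=\cO(1/K)$.
\item In case \textup{(S)} with $\epsilon=0$ and $\mu_k=\sqrt{\ln(k+2)}/k$, we have $P(\bar\theta_K)-P^*=\cO(\sqrt{\log K}/K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\dist(\bar\theta_K,\Xi_\epsilon)\le\sqrt{2R}$, the bracket in \eqref{eq:xi} is $\cO(\log K)$. In case (M), $\Delta_k=\cO(1/k^2)$ and $L_K=L_\ell$, which proves the first claim of (b). In (c), $\Delta_k=\cO(\sqrt{\ln(k+2)}/k)$ and $L_K=\cO(K/\sqrt{\ln(K+2)})$, which proves (c).

For the other claims, put $\xi=\xi_\epsilon(\bar z_K)$ and $v=K^2\xi$. In case (M), \eqref{eq:xi} has the form
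\begin{equation}\label{eq:self}
v\le C_1+C_2\ln\big(8+C_3K\dist(\bar\theta_K,\Xi_\epsilon)\big),
\end{equation}
with constants independent of $K$ and $\epsilon$. In (a), take $\theta^\circ\in\Xi_0$. By convexity, $(\epsilon\bar\theta_K+\xi\theta^\circ)/(\epsilon+\xi)$ lies in $\Xi_\epsilon$, so
\[
K\dist(\bar\theta_K,\Xi_\epsilon)\le K\sqrt{2R}\,\xi/\epsilon=\sqrt{2R}\,v.
\]
Under the growth condition in (b), $K\dist(\bar\theta_K,\Xi_0)\le\sqrt{v/\alpha}$. In either situation the right-hand side of \eqref{eq:self} grows only logarithmically in $v$, so $v$ is bounded uniformly in $K$. Thus $\xi=\cO(1/K^2)$ and $\dist(\bar\theta_K,\Xi_\epsilon)=\cO(1/K)$. The claims follow from Theorem~\ref{thm:multi}, \eqref{eq:true} and $P(\bar\theta_K)-P^*\le\epsilon+\xi$.
\end{proof}

\begin{remark}
By \eqref{eq:AHgap}, part (a) bounds the same two quantities as \cite[Corollary~4.3]{AH}. It replaces $1/\sqrt K$ by $1/K$ in both, and in the relaxation parameter $\epsilon$. Parts (b) and (c) need neither a relaxation nor a horizon, and the algorithm does not use $\alpha$.
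\end{remark}

When the constants are known, the remaining logarithms can be reduced further. We keep $\beta_k$ constant within a run and search for its order of magnitude. The search is inspired by the step-size bisection of Carmon and Hinder \cite{CH}.

\begin{theorem}\label{thm:loglog}
Suppose Assumptions~\ref{as:upper} and~\ref{as:lower} hold with $L_F$ and $L_\theta$ known. Let $p=2$ in case \textup{(M)} and $p=1$ in case \textup{(S)}. For every $K\ge3$, a total of $\cO(K)$ iterations of Algorithm~\ref{alg:cut}, run with constant weights, produces $z\in Z$ with
\[
\cG_0(z)\le\frac{\sqrt2L_FR}{K},\qquad P(\theta)-P^*=\cO\Big(\Big(\frac{\log\log K}{K}\Big)^p\Big).
\]
\end{theorem}

\begin{proof}
Take $\epsilon=0$ and $\bar\tau=1/(\sqrt2L_F)$, so that no step is rejected. In case (S) take $\mu_k=1/k$. Let $s_j=2^jR/(\bar\tau K)$, and let $m$ be the least positive integer with $s_m\ge L_\theta\sqrt{2R}$. Put $n=2+\lceil\log_2m\rceil=\cO(\log\log K)$ and $N=\lceil K/n\rceil$.

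For $0\le j\le m$, run $j$ consists of $K_j=\max\{N,\lceil3K/2^j\rceil\}$ iterations with $\beta_k\equiv s_jT_{K_j}/R$. This weight is at least $2^jK_j^3/(3K)\ge K_j^2$, so Lemma~\ref{lem:run} applies. Let $z^j$ be the averaged output of the run, and let $S_j=\sum_kd_k/(2R)$. Then
\begin{equation}\label{eq:runs}
\cG_0(z^j)\le s_j(1-S_j),\qquad
\xi_0(z^j)\le\frac3{K_j^3}\sum_{k=1}^{K_j}k^2\Delta_k+\frac{18L_{K_j}RS_j}{K_j^2}\le\frac{C(1+S_j)}{N^p},
\end{equation}
where $C$ does not depend on $j$ or $K$.

If $S_0\le2$, return $z^0$. Otherwise, observe that $S_m\le2$, because \eqref{eq:true} gives $\cG_0(z^m)\ge-L_\theta\sqrt{2R}\ge-s_m$. Bisect on the index, keeping a left endpoint with $S>2$ and a right endpoint with $S\le2$. After at most $n$ runs in total, this finds $j$ with $S_j>2\ge S_{j+1}$. No monotonicity of $S_j$ is needed. Return $z=az^j+(1-a)z^{j+1}$ with $a=2/(1+S_j)$. By convexity and \eqref{eq:runs},
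\[
\cG_0(z)\le as_j(1-S_j)+2(1-a)s_j=0,\qquad\xi_0(z)\le5C/N^p.
\]
The runs have distinct indices, so their total length is at most $6K+n(N+1)=\cO(K)$.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

In the following instances all norms are Euclidean, $\D(z,z')=\frac12\|z-z'\|^2$, and $\mathbb B_a$ is the ball of radius $a$ about the origin of $\mathbb R^{3K+3}$. The only data hidden from the method are a square matrix $A$ with $\|A\|\le1$ and a vector $b$. A \emph{query} at $(p,q)$ returns $Ap-b$ and $A^\top q$. One evaluation of any smooth function below and its gradient costs at most two queries, and all other computation is free. The construction is the standard chain with a resisting oracle \cite{Nem92,OX}. Parts (ii) and (iii) are classical bounds, included for completeness. Part (i) transfers a distance bound of the type in \cite{OX} to the misspecified gap.

\begin{theorem}\label{thm:lower}
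Let $L,M,C,a>0$, $K\ge1$ and $\bar Z=\mathbb B_a\times\mathbb B_a$. For each problem below and each deterministic method that makes at most $K$ queries, there are $A,b$ for which the output satisfies the stated bound.
\begin{enumerate}[(i)]
\item Let $f=h=f_L=h_L=0$, $\Phi=\ip{y}{Lx-M\theta}$ and $\ell=\frac12\|\theta\|^2+\ip{w}{A\theta-b}$, and suppose $4(K+1)La\ge MC$. Then the learning problem has a saddle point in $\mathbb B_C\times\mathbb B_C$, and $\cG_{\bar Z}(\bar z)\ge MCa/(6(K+1))$.
\item Let $f$ and $h$ be the indicator of $\mathbb B_a$, and $\Phi=L\ip{y}{Ax-b}$. Then $\cG_{\bar Z}(\bar z)\ge La^2/(4(K+1))$.
\item Let $\Xi=\mathbb B_a$. If $P(\theta)=\frac12\|A\theta-b\|^2$, then $P(\bar\theta)-P^*\ge a^2/(32(K+1)^2)$. If $P(\theta)=\max_{\|w\|\le1}\ip{w}{A\theta-b}$, then $P(\bar\theta)-P^*\ge a/(4(K+1))$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
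\end{proof}

In (i), the learner of \cite{HA} started at the origin satisfies Assumption~\ref{as:learn} with $C_\theta$ an absolute multiple of $C$. For $z_0=0$ we have $R=a^2$. Hence (i) and (ii) match the two terms of \eqref{eq:tuned} up to absolute constants. The coupling in (ii) does not involve $\theta$, so with $P\equiv0$ the same bound applies to $\cG_\epsilon$ and to \eqref{eq:AHgap}. Part (iii) shows that the learning errors in Theorem~\ref{thm:loglog} are optimal up to the factor $(\log\log K)^p$.

\section{Conclusion}

The optimal rate for the gap in a misspecified SP problem is $1/K$, the same as when the parameter is known. For a unique learning solution, anchoring and increasing weights attain it despite non-summable errors and unbounded domains. For multiple solutions, cutting planes with a movement-dependent proximal weight attain it, while the learning error decays almost as fast as if the learning problem were solved alone. We do not know whether the $\log\log K$ factor in Theorem~\ref{thm:loglog} is necessary.

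\appendix

\section{Supporting Lemmas}

Both lemmas are standard. We prove them in the form used above.

\begin{lemma}\label{lem:prox}
Let $\D$ be the Bregman distance of $\varphi$, let $g$ be finite and convex on a convex set $C$, and let $b_i\ge0$. Suppose $\varphi$ is differentiable on $C$ and at the points $z_i$. If $z^+$ minimizes $g+\sum_ib_i\D(\cdot,z_i)$ over $C$, then for all $u\in C$,
\[
g(z^+)-g(u)\le\sum_ib_i\big[\D(u,z_i)-\D(u,z^+)-\D(z^+,z_i)\big].
\]
\end{lemma}

\begin{proof}
The directional derivative of the objective at $z^+$ towards $u$ is nonnegative. By convexity of $g$, this gives
\[
g(u)-g(z^+)+\sum_ib_i\ip{\nabla\varphi(z^+)-\nabla\varphi(z_i)}{u-z^+}\ge0.
\]
By the definition of $\D$, each inner product equals the corresponding bracket.
\end{proof}

\begin{lemma}\label{lem:smoothing}
In case \textup{(S)}, the choices \eqref{eq:smoothing} satisfy \eqref{eq:model1} and \eqref{eq:model2} with $\nabla\psi_k(\zeta)=\nabla_\theta\ell(\zeta,\omega)$, where $\omega$ is the maximizer in \eqref{eq:smoothing} at $\zeta$.
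\end{lemma}

\begin{proof}
Clearly $\psi_k\le\psi$. Also,
\[
\psi_k(\theta)+\delta_k=\max_w\big\{\ell(\theta,w)-h_L(w)+\mu_k\big(R_w-\D_{\mathcal W}(w,w_0)\big)\big\},
\]
and the coefficient of $\mu_k$ is nonnegative. This proves \eqref{eq:model2}.

The lower bound in \eqref{eq:model1} follows by taking $w=\omega$ in the definition of $\psi_k(\theta)$ and using convexity of $\ell(\cdot,\omega)$. For the upper bound, let $w\in\dom h_L$. Strong concavity gives
\[
\ell(\zeta,w)-h_L(w)-\mu_k\D_{\mathcal W}(w,w_0)\le\psi_k(\zeta)-\tfrac{\mu_k}2\|w-\omega\|^2.
\]
Since $\ell$ is affine in $w$,
\begin{align*}
\ell(\theta,w)-\ell(\zeta,w)&=\ell(\theta,\omega)-\ell(\zeta,\omega)+\ip{\nabla_w\ell(\theta)-\nabla_w\ell(\zeta)}{w-\omega}\\
&\le\ip{\nabla_\theta\ell(\zeta,\omega)}{\theta-\zeta}+\Big(\frac{L_\ell}2+\frac{L_w^2}{2\mu_k}\Big)\|\theta-\zeta\|^2+\frac{\mu_k}2\|w-\omega\|^2.
\end{align*}
Add the two inequalities and maximize over $w$.
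\end{proof}

\section{Proof of Lemma~\ref{lem:run}}\label{app:run}

\begin{proof}
The claim on the step-sizes follows from $\|F(\hat z_k)-F(z_{k-1})\|_*^2\le2L_F^2d_k$.

\emph{The gap.} For $z'\in Z_k$, Lemma~\ref{lem:prox} applied to the two subproblems gives
\begin{align}
t_k\big[r(z_k)-r(z')+\ip{F(\hat z_k)}{z_k-z'}\big]&\le\beta_k\big[\D(z',z_{k-1})-\D(z',z_k)-\D(z_k,z_{k-1})\big],\label{eq:p1}\\
t_k\big[r(\hat z_k)-r(z_k)+\ip{F(z_{k-1})}{\hat z_k-z_k}\big]&\le\beta_k\big[\D(z_k,z_{k-1})-\D(z_k,\hat z_k)-d_k\big].\label{eq:p2}
\end{align}
Since $t_k\le\beta_k\tau_k$, Young's inequality and the backtracking test give
\begin{equation}\label{eq:p3}
t_k\ip{F(\hat z_k)-F(z_{k-1})}{\hat z_k-z_k}\le\beta_k\big[\tfrac12d_k+\D(z_k,\hat z_k)\big].
\end{equation}
Convexity in $x$ and joint concavity in $(y,\theta)$ imply $Q(\hat z_k,z')\le r(\hat z_k)-r(z')+\ip{F(\hat z_k)}{\hat z_k-z'}$. Adding \eqref{eq:p1}--\eqref{eq:p3} therefore yields
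\begin{equation}\label{eq:p4}
t_kQ(\hat z_k,z')\le\beta_k\big[\D(z',z_{k-1})-\D(z',z_k)\big]-\tfrac12\beta_kd_k.
\end{equation}
Because $\beta_k$ is nondecreasing and $0\le\D\le R$, the first terms on the right sum over $k\le K$ to at most $\beta_KR$. By \eqref{eq:valid}, any $z'\in Z$ with $\theta'\in\Xi_\epsilon$ belongs to every $Z_k$. Summing \eqref{eq:p4} and using convexity of $Q(\cdot,z')$ proves \eqref{eq:runG}.

Now let $\epsilon>0$. Then $z_k$ minimizes the objective of line~\ref{line:second} plus $\lambda_kc_k$ over all of $Z$, and $\lambda_kc_k(\theta_k)=0$. Hence \eqref{eq:p1} and \eqref{eq:p4} hold for every $z'\in Z$ once $\lambda_kc_k(\theta')$ is added to their right-hand sides. By \eqref{eq:valid}, this term is at most $\lambda_k(P(\theta')-P^*-\epsilon)$. Summing as before proves the bound for $\cG_\epsilon(\bar z_K,\bar\lambda_K)$.

\emph{The infeasibility.} Let $P_k=f_L+\psi_k+\delta_k$ and $m_k=c_k+U_k+\epsilon+\delta_k$. The function $m_k$ is convex, and \eqref{eq:model1} says that
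\[
m_k\le P_k\le m_k+\tfrac{L_k}2\|\cdot-\zeta_k\|^2\quad\text{on }\Xi.
\]
Moreover, $\bar\theta_k-\zeta_k=(t_k/T_k)(\hat\theta_k-\theta_{k-1})$, $\|\hat\theta_k-\theta_{k-1}\|^2\le2d_k$ and $c_k(\hat\theta_k)\le0$. Therefore
\begin{align*}
T_kP_k(\bar\theta_k)&\le T_{k-1}m_k(\bar\theta_{k-1})+t_km_k(\hat\theta_k)+\frac{L_kt_k^2}{T_k}d_k\\
&\le T_{k-1}P_{k-1}(\bar\theta_{k-1})+t_k(P^*+\epsilon+\Delta_k)+3k\tau_kL_kd_k.
\end{align*}
The first term on the right is absent for $k=1$. In the last step we used $P_k\le P_{k-1}$, from \eqref{eq:model2}, and $T_k\ge\tau_kk^3/3$, which holds because the step-sizes are nonincreasing. Sum over $k$ and use $P\le P_K$, $\tau_k\le\bar\tau$ and $L_k\le L_K$. This bounds $T_K(P(\bar\theta_K)-P^*-\epsilon)$ by the right-hand side of \eqref{eq:runxi}, which is nonnegative.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
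Let $N=2K+2$ and $c>0$. For orthonormal families $u_1,\dots,u_N$ and $v_1,\dots,v_N$, with $v_0=0$, set
\[
A=\frac12\sum_{i=1}^Nu_i(v_i-v_{i-1})^\top,\quad b=\frac c2u_1,\quad p^*=c\sum_{i=1}^Nv_i,\quad q^*=-2c\sum_{i=1}^N(N-i+1)u_i.
\]
Then $\|A\|\le1$, $Ap^*=b$ and $A^\top q^*=-p^*$. Also $\|p^*\|=c\sqrt N$ and $\|q^*\|\le2cN^{3/2}$.

We choose the families as the method runs, and may assume that it makes exactly $K$ queries. Fix unit vectors $u_1,v_1$. After the $j$-th query $(p_j,q_j)$, choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j,p_1,\dots,p_j$, and a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j,q_1,\dots,q_j$. All later vectors will satisfy the same orthogonality conditions. Thus $Ap_j-b$ and $A^\top q_j$ depend only on vectors already chosen, and the query can be answered.

Let $\bar p$ be a vector determined by the output of the method. Complete both families orthogonally to the respective queries, taking $v_{K+2},\dots,v_N$ orthogonal to $\bar p$ as well. Each choice imposes at most $3K+2$ linear conditions, so it is possible in $\mathbb R^{3K+3}$. Now $\bar p$ is orthogonal to $N/2$ of the $v_i$, and $\sum_i\ip{u_i}{A\bar p-b}=\frac12(\ip{v_N}{\bar p}-c)=-c/2$. Consequently,
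\begin{equation}\label{eq:chain}
\|\bar p-p^*\|\ge c\sqrt{N/2},\qquad\|A\bar p-b\|\ge\frac{c}{2\sqrt N}.
\end{equation}

For (i), take $c=C/(2N^{3/2})$ and $\bar p=L\bar x/M$. The learning problem has the saddle point $(p^*,q^*)\in\mathbb B_C\times\mathbb B_C$, so $\theta^*=p^*$ and $\|\theta^*\|=C/(2N)$. By the condition on $K$, the saddle point $(M\theta^*/L,0)$ of $\cL$ lies in $\bar Z$. Choosing $x=M\theta^*/L$ in Definition~\ref{def:gap} and using \eqref{eq:chain}, we get
\[
\cG_{\bar Z}(\bar z)\ge aM\|\bar p-p^*\|\ge\frac{MCa}{2\sqrt2N}\ge\frac{MCa}{6(K+1)}.
\]

For (ii) and (iii), take $c=a/\sqrt N$, so that $p^*\in\mathbb B_a$, and let $\bar p=\bar x$ or $\bar p=\bar\theta$, respectively. By \eqref{eq:chain}, $\|A\bar p-b\|\ge a/(4(K+1))$. In (ii), choosing $x=p^*$ gives $\cG_{\bar Z}(\bar z)\ge La\|A\bar x-b\|$. In (iii), $P^*=0$ and both bounds follow directly.
\end{proof}

\end{document}
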